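# Backward-stable quantum sampling of arbitrarily rare events

Claude

*Autonomous unpublished manuscript*

## Abstract

A rare trajectory of length $L$ typically belongs to an event of exponentially small probability $p$, so the $1/\sqrt p$ cost of amplitude amplification is itself exponential. Here we give a quantum algorithm whose cost does not depend on $p$. Its input is any sequence of $L$ unitaries, each followed by a test, with controlled and inverse access to the individual steps. Using $\widetilde{\mathcal O}(L^{10}/\delta)$ queries, it prepares the postselected state of a process whose steps are within $\delta$ of the given ones in operator norm, or reports that some such process never passes its tests. These perturbations may act on the whole register. No gap or mixing condition is assumed, and the dependence on $\delta$ is optimal up to logarithms. It follows that postselected quantum computation tolerating all inverse-polynomial perturbations of this kind has exactly the power of BQP.

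We then consider sources over a fixed alphabet whose next-symbol probabilities are bounded below and whose memory has bounded influence on the future. For these we sample the trajectories of probability at most $\Delta$ in time polynomial in $L$, without knowing which they are. This holds up to the usual ambiguity at the threshold, provided $\Delta$ exceeds the smallest trajectory probability by a factor $e^{\Omega(L)}$. With only a sampler for whole trajectories, the same task requires exponentially many queries.

## I. Introduction

Many rare events unfold over time. A queue overflows after a long run of arrivals, or a monitored atom emits an unusual record of photons. Each step is only mildly unlikely, but after $L$ steps the probability is exponentially small. Guo et al. [1] showed how a quantum computer can sample the outcomes of probability at most $\Delta$ without first identifying them, at cost $\widetilde{\mathcal O}(1/\sqrt{p_{\rm rare}\Delta})$, where $p_{\rm rare}$ is their total mass. Later work amplifies rare trajectories of stochastic models at cost proportional to $1/\sqrt p$ [2, 3]. All of these bounds are exponential in $L$ for large deviations.

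Classical simulations often escape this cost by copying promising trajectories and discarding the others [5, 6]. An unknown quantum memory cannot be copied. Nor should one expect a general substitute, since exact postselection would solve every problem in PP [7]. However, the computations behind that result depend on exponentially small amplitudes, and a slight change in the model destroys their answers. Models of real systems are never known so precisely. The relevant question is whether a rare event can be hard to sample even when the answer is insensitive to small errors in the model.

Here we show that it cannot, when errors are measured step by step in operator norm. We use the standard of backward stability from numerical analysis [8], which asks for the solution of a problem close to the one posed. Our algorithm meets this standard for every sequential quantum process, however unlikely its success. This determines the power of robust postselection. For a class of stochastic processes with bounded memory influence, it also reduces the cost of the task in Ref. [1] from a power of $1/\Delta$ to a power of $\log(1/\Delta)$.

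## II. Results

**Sequential rare events.** A register starts in $|0\rangle$. At step $t$ we apply a unitary $U_t$ and test whether the register lies in a known subspace $\mathcal H_t$. The successful branch of this step is a contraction $M_t:\mathcal H_{t-1}\to\mathcal H_t$. The rare event is that all $L$ tests succeed. Its probability and conditional state are

$$
p(M)=\|\psi_L\|^2,\qquad \frac{\psi_L}{\|\psi_L\|},\qquad\text{where }\psi_t=M_t\cdots M_1|0\rangle .
$$

This covers successive level crossings, exponential tilting of trajectories, and measurement records of quantum systems. A process $\widetilde M$ is *$\delta$-close* to $M$ if $\|\widetilde M_t-M_t\|\le\delta$ for every $t$.

> **Problem: Rare event sampling with backward error**
>
> **Input:** The step unitaries of $M$ and a tolerance $\delta$.
>
> **Goal:** For some $\delta$-close process $\widetilde M$, prepare its conditional state, or report "Impossible" if $p(\widetilde M)=0$.
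>
> **Cost:** Controlled calls to $\sum_t|t\rangle\langle t|\otimes U_t$ and its inverse.

**Existing baseline.** Amplitude amplification [4] needs $\mathcal O(1/\sqrt p)$ runs of the process. One can instead write the recursion $\psi_t=M_t\psi_{t-1}$ as a linear system [9]. That is efficient if a rescaling of the $\psi_t$ is known which makes the system well conditioned and gives $\psi_L$ substantial weight. We assume no such rescaling.

**Quantum algorithm.** Our main result makes no assumption on the process.

**Result 1 (Backward-stable rare event sampling).** *For every process $M$ and $0<\delta<1$, the problem above can be solved with high probability using*

$$
\widetilde{\mathcal O}\!\left(L^{10}/\delta\right)
$$

*queries. The number of other gates is polynomial in $L$, $1/\delta$ and the number of qubits. Unless it reports "Impossible", the algorithm returns a circuit for the conditional state of one fixed $\delta$-close process, and can estimate that process's probability to relative error.*

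The algorithm has three components (Appendix C).

1. *Transport.* For any guess of the sizes of the vectors $\psi_t$, we prepare an approximate solution of the recursion. It fits under the guessed sizes and nearly attains one of them.
2. *Calibration.* We find a time at which the guess is nearly attained, double the guess there, and repeat. Guesses only increase, so earlier solutions remain usable.
3. *Superposition.* We add up the latest solution found for each time. The error of the sum is small compared with its size at every step, which makes it an exact trajectory of a nearby process.

**Stability determines the cost.** Fix a final measurement. The *answer* of a process is the outcome distribution in its conditional state, or the symbol "Impossible" if $p=0$. Call $M$ *$(\delta,\epsilon)$-stable* if the answer of every $\delta$-close process is within $\epsilon$ of its own in total variation distance.

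**Result 2 (Upper and lower bounds).** *The answer of every $(\delta,\epsilon)$-stable process can be sampled to error $3\epsilon$ with $\widetilde{\mathcal O}(L^{10}/\delta)$ queries. For constant $\epsilon=1/16$, some families of stable processes require $\Omega(1/\delta)$ queries. Conversely, suppose that $M$ is not $(\delta,\epsilon)$-stable and that $\|M_t\|\le1/2$ for all $t$. Then any black-box algorithm with error $\epsilon/4$ on $M$ and all $\delta$-close processes needs $\Omega(\epsilon/\delta)$ queries.*

Only the measured answer has to be stable. The probability of the event and the rest of the quantum state may be arbitrarily sensitive.

**Application to postselected computation.** Call a postselected computation *robust* if, for some inverse-polynomial $\delta$, every $\delta$-close process has $p>0$ and gives the correct output with conditional probability at least $2/3$.

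**Result 3 (Robust postselection).** *The promise problems solved by robust polynomial-time postselected quantum computation are exactly those in BQP.*

Without robustness the class is PP [7]. Sufficiently weak local noise does not reduce it, because of fault tolerance [12]. The perturbations allowed here can act coherently on the whole register.

**Application to stochastic processes.** In the problem of Guo et al., no tests are supplied. A source emits $x=x_1\cdots x_L$ with probability $P(x)$, and we want the law $P_{\mathcal R}$ conditioned on $\mathcal R=\{x:P(x)\le\Delta\}$. As in their work, we allow an error $\zeta$ equal to the mass of $\{x:\Delta<P(x)\le(1+\alpha)\Delta\}$ divided by $p_{\rm rare}$.

The source is a black-box sequential circuit with classical or quantum memory. We call it *$\kappa$-regular* under two conditions:

- Every symbol has conditional probability at least $1/\kappa$.
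- No state of the memory makes a future word more than $\kappa$ times as likely as it is after any actual past.

The quantum perturbed coin of Ref. [1] is regular. So is an Ising chain with couplings satisfying $\sum_k k|J_k|<\infty$, when generated by a circuit that stores its past.

**Result 4 (Unflagged rare trajectories).** *Fix the alphabet and $\gamma>0$. For a $\kappa$-regular source and any $\Delta\ge e^{\gamma L}\min_xP(x)$, one can sample $P_{\mathcal R}$ to error $\epsilon+\zeta$ with $\mathrm{poly}(L,\kappa,1/\alpha,1/\epsilon)$ queries to the steps of the source. The query bound does not depend on the memory dimension.*

For $\Delta=e^{-\Theta(L)}$ and fixed $\kappa,\alpha,\epsilon$, this is polylogarithmic in $1/\Delta$. The algorithm also prepares the rare trajectories in superposition. It is consistent with the lower bound of Ref. [1], which treats the whole circuit as one oracle $U_P$.

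**Result 5 (Access to the steps is necessary).** *There are $4$-regular binary sources satisfying the threshold condition of Result 4, with $\zeta=0$, for which sampling $P_{\mathcal R}$ to error $1/8$ takes $2^{\Omega(L)}$ calls to $U_P$ and $U_P^\dagger$.*

## III. Discussion

Up to a polynomial in $L$, the black-box cost of a sequential rare event is set by the sensitivity of the answer, however small its probability. Result 1 applies to any product of block-encoded contractions, including time discretizations of linear dissipative dynamics.

There are three limitations. First, the guarantee is informative when selection is spread over the steps. A single test of exponentially small probability is close to an impossible one, and the algorithm may say so. Second, the perturbations may touch records written at earlier steps. Theorem S3 shows that this cannot be avoided. Third, we claim no speedup over classical particle methods that can copy the state of a classical simulator.

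The exponent of $L$ has not been optimized, and its true value is open.

## IV. Methods

### A. Histories with slack

We replace the recursion by

$$
v_t=c_t\,(M_tv_{t-1}+\eta r_t).
$$

The gain $c_t$ compensates for the loss at step $t$, and $r_t$ is a slack vector stored in the same quantum state. The slack gives these linear constraints a singular value gap for every $M$, so we can project onto their solutions.

We raise the gains from zero, one time step after another, and carry a solution along unitarily. The danger is that the state drifts into the slack variables. Lemma S2 shows that after $j$ moves, its weight on the history $v$ is still at least $1/(j+1)$.

### B. Choosing the gains

We cannot set the gains by estimating $\|\psi_t\|$, because these norms may encode an unstructured search. Instead we write $c_t=a_{t-1}/a_t$, start from very small scales $a_t$, and double a scale whenever the history concentrates at that time. The loop stops when the history has substantial weight at time zero. Its analysis uses only the fact that the scales increase.

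### C. Events without flags

We apply Result 1 twice. The inner application estimates the probability of a given word by postselecting the source on it. The outer application uses these estimates to tilt the source from $P$ to a distribution proportional to $P^{1-b}$. A final filter removes the tilt and imposes the threshold.

## References

1. N. Guo, P.-W. Huang, Q. Wang, J. Thompson, P. Rebentrost, M. Gu and C. Yang, *Quantum enhanced rare event discovery and sampling*, arXiv:2606.06316.
2. A. Gupta et al., *Spatiotemporal quantum advantages for rare-event sampling*, arXiv:2610.03026.
3. P. M. Catt, *Quantum amplification of improbable futures*, arXiv:2610.41024.
4. G. Brassard, P. Høyer, M. Mosca and A. Tapp, Contemp. Math. **305**, 53 (2002).
5. D. Aldous and U. Vazirani, *"Go with the winners" algorithms*, FOCS 1994.
6. C. Giardinà, J. Kurchan and L. Peliti, Phys. Rev. Lett. **96**, 120603 (2006).
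7. S. Aaronson, Proc. R. Soc. A **461**, 3473 (2005).
8. J. H. Wilkinson, *Rounding Errors in Algebraic Processes* (1963).
9. D. W. Berry, J. Phys. A **47**, 105301 (2014).
10. D. Fang, L. Lin and Y. Tong, Quantum **7**, 955 (2023).
11. F. Wang and D. P. Landau, Phys. Rev. Lett. **86**, 2050 (2001).
12. K. Fujii, *Noise threshold of quantum supremacy*, arXiv:1610.03632.
13. A. Gilyén, Y. Su, G. H. Low and N. Wiebe, *Quantum singular value transformation and beyond*, STOC 2019.
14. C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).
15. C. Aghamohammadi, S. P. Loomis, J. R. Mahoney and J. P. Crutchfield, Phys. Rev. X **8**, 011025 (2018).
16. D. An, J.-P. Liu, D. Wang and Q. Zhao, arXiv:2211.05246.
17. D. Aharonov and A. Ta-Shma, *Adiabatic quantum state generation and statistical zero knowledge*, STOC 2003.
18. M. Schwarz, K. Temme and F. Verstraete, Phys. Rev. Lett. **108**, 110502 (2012).
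19. S. Chubanov, Math. Program. **153**, 687 (2015).

## Appendix A: Notation and problem definition

Norms are Euclidean for vectors and operator norms for matrices. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors in $L$ and the inverse error parameters.

**Definition S1 (Process and access).** Let $\mathcal H_0=\mathrm{span}\{|0\rangle\},\mathcal H_1,\dots,\mathcal H_L$ be subspaces of an $m$-qubit register, with projectors $\Pi_t$. Each is spanned by computational basis states recognized by a known circuit of size $\mathrm{poly}(m)$. A process is a list of contractions $M_t:\mathcal H_{t-1}\to\mathcal H_t$. It is accessed through unitaries $U_t$ with $M_t=\Pi_tU_t|_{\mathcal H_{t-1}}$. A query is a controlled application of $\sum_t|t\rangle\langle t|\otimes U_t$ or its inverse.

A query costs at most one controlled use of each $U_t$ or $U_t^\dagger$. A $\delta$-close process consists of contractions between the same subspaces, and its vectors are denoted $\widetilde\psi_t$. Qubits that are not yet in use can be fixed to zero in the definition of $\mathcal H_t$, and perturbations then leave them at zero.

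## Appendix B: Preliminaries on quantum linear algebra

A unitary *encodes* $A$ if $A$ is one of its blocks, selected by known projectors. Products of encoded operators can be encoded. So can linear combinations whose coefficients have absolute sum at most one.

**Lemma S1 (Standard tools [4, 13]).** *Suppose a unitary encodes $A$, and all nonzero singular values of $A$ are at least $\theta$.*

1. *With $d=\mathcal O(\theta^{-1}\log(1/\epsilon))$ uses of the unitary and its inverse, one can encode the projector onto $\ker A$ to error $\epsilon$. The same holds for the partial isometry in the polar decomposition of $A$. An error $\epsilon_0$ in the original encoding adds error $\mathcal O(d\sqrt{\epsilon_0})$.*
2. *The norm of a flagged branch of a prepared state can be estimated to additive error $\xi$, with failure probability $\epsilon$, using the preparation circuit and its inverse $\mathcal O(\xi^{-1}\log(1/\epsilon))$ times.*

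For $A$ of rank one, the polar transformation is fixed-point amplitude amplification. Encoding errors cost only logarithmic factors. We choose them small enough that their total effect on a run is a small fraction of $\epsilon$, and analyze the exact operators.

## Appendix C: Quantum algorithm for sequential rare events

**Theorem S1 (Backward-stable sampling).** *Let $\delta,\epsilon\in(0,1)$. There is an algorithm using $\widetilde{\mathcal O}(L^{10}/\delta)$ queries and $\mathrm{poly}(L,m,1/\delta,\log(1/\epsilon))$ other operations with the following property. For every process $M$, with probability at least $1-\epsilon$, there is a $\delta$-close process $\widetilde M$ for which one of the following holds.*

1. *The algorithm reports "Impossible", and $p(\widetilde M)=0$.*
2. *We have $p(\widetilde M)>0$, and the algorithm outputs a circuit with $\widetilde{\mathcal O}(L^9/\delta)$ queries that prepares the conditional state of $\widetilde M$ to trace distance $\epsilon$.*

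*In the second case, $p(\widetilde M)$ can be estimated to relative error $\xi$, with failure probability $\epsilon$, using $\widetilde{\mathcal O}(L^9/(\delta\xi))$ further queries.*

Put $n=L+1$. Let $g$ be the least positive integer with $2^g\ge128n^3\sqrt{g+1}/\delta$, and set

$$
\eta=2^{-g},\qquad \sigma=\frac1{2n\sqrt{g+1}},\qquad \lambda=\frac{\sigma}{16n^2}.
$$

Then $g=\mathcal O(\log(n/\delta))$ and $1/\eta=\widetilde{\mathcal O}(L^3/\delta)$. We also have

$$
4\eta/\lambda\le\delta,\qquad 3/\sigma\le2^g. \tag{C.1}
$$

### 1. Transport

We work with vectors $z=(v,r)$ in $\bigoplus_{t=0}^L\mathcal H_t\oplus\bigoplus_{t=1}^L\mathcal H_t$. Such a vector is stored using a clock and one qubit that distinguishes $v$ from $r$. Write $z^v=v$. For gains $c=(c_1,\dots,c_L)$, define

$$
\mathcal G_c=\{(v,r):\ v_t=c_t(M_tv_{t-1}+\eta r_t)\ \text{ for }1\le t\le L\}.
$$

Each choice of $(v_0,r)$ determines exactly one element of $\mathcal G_c$.

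**Lemma S2 (Transport).** *Suppose each $c_t$ is a power of two in $[\sigma/3,\,1/\eta]$. There is a unit vector $w(c)=(v,r)\in\mathcal G_c$ with $\max_t\|v_t\|\ge2\sigma$. A unitary circuit prepares it, including its phase, with $\widetilde{\mathcal O}(L^5/\delta)$ queries.*

*Proof.* Start with all gains zero. For $k=1,\dots,L$ in turn, first raise the $k$th gain to $\min(1,c_k)$, and then double it until it equals $c_k$. This takes at most $L(g+1)$ moves.

Consider one move, from a space $\mathcal G$ to a space $\mathcal G'$. Let $X:\mathcal G\to\mathcal G'$ be the linear bijection that preserves $(v_0,r)$. All gains after the $k$th are zero, so $X$ changes only $v_k$. It either fills this previously empty slot or doubles it. Hence the operator $N=X^\dagger X$ on $\mathcal G$ satisfies

$$
\langle z,(N-I)z\rangle=\|(Xz)^v\|^2-\|z^v\|^2\ge0. \tag{C.2}
$$

We update the current unit vector $w\in\mathcal G$ to the unit vector $w'=XN^{-1/2}w\in\mathcal G'$. The initial vector has $v_0=|0\rangle$ and all other components zero.

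*Weight on the history.* We claim that after $j$ moves,

$$
|\langle w,z\rangle|\le\sqrt{j+1}\,\|z^v\|\qquad\text{for all }z\in\mathcal G. \tag{C.3}
$$

This is clear for $j=0$. For the induction step, write any $z'\in\mathcal G'$ as $Xz$. Then

$$
\langle w',z'\rangle=\langle w,N^{1/2}z\rangle=\langle w,z\rangle+\langle w,(N^{1/2}-I)z\rangle .
$$

Since $N\succeq I$, we have $(N^{1/2}-I)^2\preceq N-I$. By (C.2) and the Cauchy–Schwarz inequality,

$$
|\langle w',z'\rangle|\le\sqrt{j+1}\,\|z^v\|+\sqrt{\|z'^v\|^2-\|z^v\|^2}\le\sqrt{j+2}\,\|z'^v\|.
$$

This proves (C.3). Let $w(c)$ be the final vector. Taking $z=w(c)$ gives $\|v\|^2\ge1/(n(g+1))$. One of the $n$ slots therefore has norm at least $2\sigma$.

*Implementation.* Let $c'$ be the gains at an intermediate stage. They are at least $\sigma/3$ up to some index $k$ and zero afterwards. The space $\mathcal G_{c'}$ is the kernel of the operator

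$$
(Az)_t=\frac{v_t-c'_tM_tv_{t-1}-c'_t\eta r_t}{\max(1,c'_t)}.
$$

This is a sum of three contractions, and $A/3$ can be encoded with one query. The $r_t$ component of $A^\dagger y$ is $-\eta\min(1,c'_t)y_t$. For $t>k$, its $v_t$ component is $y_t$. Thus $\|A^\dagger y\|\ge(\eta\sigma/3)\|y\|$. By Lemma S1, the projector $\Pi_{\mathcal G}$ costs $\widetilde{\mathcal O}(1/(\eta\sigma))=\widetilde{\mathcal O}(L^4/\delta)$ queries.

The map $X$ adds either $\min(1,c_k)(M_kv_{k-1}+\eta r_k)$ or $v_k$ to slot $k$. So $X\Pi_{\mathcal G}/3$ can be encoded with at most one more query. Its nonzero singular values are at least $1/3$ by (C.2), and its polar isometry is $XN^{-1/2}\Pi_{\mathcal G}$. Lemma S1 implements the move with logarithmically many uses of this encoding. There are $\widetilde{\mathcal O}(L)$ moves. $\square$

### 2. Calibration

We maintain scales $a_0,\dots,a_L$ and gains $c_t=a_{t-1}/a_t$. Initially $a_t=\eta^t$. The following round is repeated.

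1. Measure copies of $w(c)=(v,r)$ to find a slot $t$ with $\|v_t\|\ge\sigma$.
2. Save the current scale vector as $a^{(t)}$, replacing any earlier record for $t$.
3. If $t=0$, stop. Otherwise double $a_t$. Then, for $s=t+1,\dots,L$ in order, replace $a_s$ by $\max(a_s,\eta a_{s-1})$.

By Lemma S2 and the Chernoff bound, the most frequent history slot among $\widetilde{\mathcal O}(\sigma^{-2})$ copies is a valid choice in step 1, except with negligible probability. We assume below that every choice is valid. To bound the running time in all cases, the algorithm aborts if a gain leaves the range in Lemma S2.

**Lemma S3 (Calibration).** *The gains remain powers of two in $[\sigma/3,1/\eta]$, and the loop stops within $gL(L+1)+1$ rounds. At the end, every record satisfies $a^{(s)}\le a$ coordinatewise. Moreover, $a^{(0)}=a$, and for each $s\ge1$,*

$$
c_s=1/\eta\qquad\text{or}\qquad\text{a record exists with }a^{(s)}_s=a_s/2. \tag{C.4}
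$$

*Proof.* The scales are powers of two and never decrease. Step 3 keeps all gains at most $1/\eta$.

Suppose slot $t\ge1$ is chosen. Then

$$
\sigma\le\|v_t\|\le c_t(\|v_{t-1}\|+\eta\|r_t\|)\le\sqrt2\,c_t.
$$

So $c_t$ still exceeds $\sigma/3$ after being halved. Gains with $s<t$ are unchanged. For $s>t$, the new gain is $\min(a^{\rm new}_{s-1}/a^{\rm old}_s,1/\eta)$, which is at least the old one.

It follows that $2^{-gt}\le a_t\le(3/\sigma)^t\le2^{gt}$ throughout. Slot $t$ is therefore doubled at most $2gt$ times, which bounds the number of rounds.

Condition (C.4) holds initially. A round makes its second alternative true for $s=t$ and changes nothing for $s<t$. If $s>t$ and $a_s$ changes, the first alternative becomes true. If $a_s$ does not change, whichever alternative held before still holds. $\square$

### 3. Superposition

*Proof of Theorem S1.* Run the calibration. Let $k\le L$ be the largest index such that $c_1,\dots,c_k<1/\eta$, allowing $k=0$. By Lemma S3, each $s\le k$ has a record with $a^{(s)}_s\ge a_s/2$.

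Let $(v^{(s)},r^{(s)})$ be the vector of Lemma S2 for the scales $a^{(s)}$, and put $u^{(s)}_t=a^{(s)}_tv^{(s)}_t$. The constraints give $u^{(s)}_t-M_tu^{(s)}_{t-1}=\eta a^{(s)}_{t-1}r^{(s)}_t$. In terms of the final scales,

$$
\|u^{(s)}_t\|\le a_t,\qquad \|u^{(s)}_t-M_tu^{(s)}_{t-1}\|\le\eta a_{t-1},\qquad \|u^{(s)}_s\|\ge\sigma a_s/2.
$$

Choose $\theta_0,\dots,\theta_k$ independently and uniformly from $\{j/(2n):1\le j\le2n\}$, and set $u=\frac1n\sum_{s\le k}\theta_su^{(s)}$. For every choice,

$$
\|u_t\|\le a_t,\qquad \|u_t-M_tu_{t-1}\|\le\eta a_{t-1}. \tag{C.5}
$$

Fix $t\le k$ and all coefficients except $\theta_t$. Different values of $\theta_t$ give vectors $u_t$ at distance at least $\sigma a_t/(4n^2)=4\lambda a_t$. So at most one value gives $\|u_t\|<2\lambda a_t$. By a union bound, with probability at least $1/2$ we have $\|u_t\|\ge2\lambda a_t$ for all $t\le k$. We need only the weaker condition

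$$
\|u_t\|\ge\lambda a_t\qquad(0\le t\le k). \tag{C.6}
$$

Given (C.6), define

$$
E_t=\frac{(u_t-M_tu_{t-1})\,u_{t-1}^\dagger}{\|u_{t-1}\|^2}\qquad(1\le t\le k).
$$

Then $(M_t+E_t)u_{t-1}=u_t$, and $\|E_t\|\le\eta/\lambda$ by (C.5).

If $k<L$, then $a_{k+1}=\eta a_k$, so (C.5) gives $\|M_{k+1}u_k\|\le2\eta a_k$. In this case put $E_{k+1}=-M_{k+1}u_ku_k^\dagger/\|u_k\|^2$, and $E_t=0$ for later $t$.

In both cases $\|E_t\|\le2\eta/\lambda\le\delta/2$ by (C.1). Hence

$$
\widetilde M_t=\frac{M_t+E_t}{1+\delta/2}
$$

is a contraction within $\delta$ of $M_t$.

*Case $k<L$.* Here $\widetilde\psi_{k+1}=0$, and the algorithm reports "Impossible". It needs only the existence of coefficients satisfying (C.6).

*Case $k=L$.* Since $u_0$ is a nonzero multiple of $|0\rangle$, the conditional state of $\widetilde M$ is $u_L/\|u_L\|$ up to a phase, and

$$
p(\widetilde M)=(1+\delta/2)^{-2L}\,\|u_L\|^2/\|u_0\|^2. \tag{C.7}
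$$

Let $D_s$ multiply slot $t$ by $a^{(s)}_t/a_t\le1$. Then

$$
\sum_t|t\rangle\,u_t/a_t=\frac1n\sum_s\theta_sD_sv^{(s)}.
$$

A linear combination of unitaries prepares this vector as a flagged branch, using $n$ transport circuits and hence $\widetilde{\mathcal O}(L^6/\delta)$ queries.

Estimate each $\|u_t\|/a_t$ to within $\lambda/2$, and accept the coefficients if all estimates are at least $3\lambda/2$. Acceptance certifies (C.6), and $\mathcal O(\log(1/\epsilon))$ draws suffice. The output circuit amplifies slot $L$, whose amplitude is at least $\lambda$. Estimating slots $0$ and $L$ to additive error a small multiple of $\xi\lambda$ gives (C.7) to relative error $\xi$.

*Cost.* Calibration uses $\widetilde{\mathcal O}(L^2)$ rounds with $\widetilde{\mathcal O}(L^2)$ transports each, for $\widetilde{\mathcal O}(L^9/\delta)$ queries. Since $1/\lambda=\widetilde{\mathcal O}(L^3)$, checking the $n$ slots takes $\widetilde{\mathcal O}(L^{10}/\delta)$ queries. The output circuit takes $\widetilde{\mathcal O}(L^9/\delta)$, and the probability estimate takes $\widetilde{\mathcal O}(L^9/(\delta\xi))$. The other operations are clock arithmetic, rotations, the known subspace tests and the classical computation of phases, all of polynomial cost. $\square$

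## Appendix D: Stability and lower bounds

**Theorem S2 (Stability determines the cost).**

1. *The answer of a $(\delta,\epsilon)$-stable process can be sampled to error $3\epsilon$ with $\widetilde{\mathcal O}(L^{10}/\delta)$ queries.*
2. *Sampling the answers of all $(\delta,1/16)$-stable processes to error $1/4$ requires $\Omega(1/\delta)$ queries, already for $L=1$.*
3. *Suppose $\|M_t\|\le1/2$ for all $t$, and $M$ is not $(\delta,\epsilon)$-stable. There are a $\delta$-close process $\widetilde M$ and step unitaries for both processes such that reproducing both answers to error $\epsilon/4$ takes at least $\epsilon/(8\delta)$ queries.*

*Proof.* For part 1, run Theorem S1 and measure the output. Failure of the algorithm, state preparation and stability each contribute error at most $\epsilon$.

For part 2, let $x^*$ be the marked item among $2^\ell$. One search query implements the step $M_1|0\rangle=2^{-\ell/2}|x^*\rangle$. Take the largest $\ell$ with $\delta\le2^{-\ell/2}/4$. Every $\delta$-close process has $p>0$ and outputs $x^*$ with conditional probability at least $15/16$. The process is therefore stable, and the search lower bound [14] applies.

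For part 3, choose $\widetilde M$ whose answer differs from that of $M$ by more than $\epsilon$. Extend the steps by zero to the full register. With one extra qubit, implement each step $K$ by

$$
\begin{pmatrix}K&\sqrt{I-KK^\dagger}\\ \sqrt{I-K^\dagger K}&-K^\dagger\end{pmatrix}.
$$

For $S\succ0$ and $T\succeq0$ we have $\|\sqrt S-\sqrt T\|\le\|S-T\|/\sqrt{\lambda_{\min}(S)}$. This follows by evaluating $S-T$ on an extremal eigenvector of $\sqrt S-\sqrt T$. The two query operators therefore differ by at most $\delta+4\delta/\sqrt3\le4\delta$.

After $q$ queries, the output distributions differ by at most $4\delta q$, by the hybrid argument [14]. They must differ by at least $\epsilon/2$. $\square$

**Corollary S1 (Result 3).** *A promise problem is solved by a polynomial-time uniform family of robust postselected circuits if and only if it is in BQP.*

*Proof.* Given a robust family, apply Theorem S1 with $\epsilon=1/100$. It gives the correct output with probability at least $2/3-2/100$ in polynomial time, and majority voting reduces the error. Conversely, a BQP circuit with error $1/100$ is a one-step process with a trivial test. It is robust for $\delta=1/10$. $\square$

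**Theorem S3 (Perturbations must reach earlier records).** *No algorithm with $\mathrm{poly}(L,1/\delta)$ queries satisfies Theorem S1 with $\epsilon=1/100$ if the perturbed steps must act as the identity on previously written records.*

*Proof.* Take $L=2\ell$ and $\delta=1/(20\ell)$. Each of the first $\ell$ steps appends a memory bit and a record bit in the state $(|00\rangle+|11\rangle)/\sqrt2$. Each remaining step projects the memory onto a marked string $x^*$, using one search query. Consider any $\delta$-close process of the restricted kind.

Call a nonzero vector *aligned* if its part with memory different from $x^*$ has at most a quarter of its norm. If a perturbed projection maps $\phi$ to $\phi'$, that part of $\phi'$ has norm at most $\delta\|\phi\|$. So either $\phi'$ is aligned or $\|\phi'\|\le4\delta\|\phi\|$. If $\phi$ is aligned, then

$$
\|\phi'\|\ge(\sqrt{15}/4-\delta)\|\phi\|\ge0.9\|\phi\|,
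$$

so $\phi'$ is aligned too.

After the first $\ell$ steps, the branch with record $x^*$ differs from $2^{-\ell/2}|x^*\rangle$ by at most $2^{-\ell/2}((1+\sqrt2\delta)^\ell-1)\le0.08\cdot2^{-\ell/2}$. It is aligned and evolves separately from the other branches. The final norm is therefore at least $0.9(0.9/\sqrt2)^\ell>(4\delta)^\ell$.

The whole vector must thus become aligned at some step and remain so. Its conditional state reveals $x^*$ with probability at least $15/16$. Preparing that state requires $\Omega(2^{\ell/2})$ queries [14]. $\square$

## Appendix E: Application to stochastic processes

### 1. Regular sources

Step $t$ of a source applies an isometry $V_t=\sum_{a\in\mathcal X}K_{t,a}\otimes|a\rangle$ to its memory. It is implemented by a unitary on the memory and fresh qubits, and queried as in Definition S1. The operators $K_{t,a}$ may also produce junk registers, which are not used again. The first step includes the preparation of the memory.

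For a word $y$ at specified consecutive positions, let $K(y)$ be the ordered product of its operators. The output state and its law are

$$
|\Psi\rangle=\sum_x|x\rangle K(x)|0\rangle,\qquad P(x)=\|K(x)|0\rangle\|^2.
$$

**Definition S2.** A source is *$\kappa$-regular*, with $\kappa\ge2$, if

$$
P(a\mid h)\ge1/\kappa,\qquad \|K(y)\|^2\le\kappa P(y\mid h).
$$

The first condition holds for every prefix $h$ and next symbol $a$. The second holds for every nonempty prefix $h$ and following word $y$.

Since $P(y\mid h')\le\|K(y)\|^2$, prefixes of equal length satisfy

$$
P(y\mid h')\le\kappa P(y\mid h). \tag{E.1}
$$

The perturbed coin with flip probability $q$ has $K_a=|\sigma_a\rangle\langle a|$. Then $\|K(y)\|^2=P(y\mid h)/P(y_1\mid h)$, so $\kappa=1/\min(q,1-q)$ suffices.

If the memory stores the past in orthogonal states, then $\|K(y)\|^2=\max_hP(y\mid h)$, and the second condition is just (E.1). For an Ising chain with free boundaries at temperature $T$, the interaction across any cut, divided by $T$, is at most $I=\sum_kk|J_k|/T$ in absolute value. The ratios in (E.1) and the odds of any single spin are then at most $e^{4I}$. So $\kappa=2e^{4I}$ suffices, whatever the interaction range.

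**Lemma S4 (A sufficient condition for stability).** *Suppose that*

$$
\|M_t\cdots M_{s+1}\|\,\|\psi_{s-1}\|\le\Gamma\|\psi_t\|\qquad(1\le s\le t\le L),
$$

*where an empty product is the identity. Then every $\delta$-close process satisfies $\|\widetilde\psi_L-\psi_L\|\le((1+\Gamma\delta)^L-1)\|\psi_L\|$.*

*Proof.* The case $s=t$ shows that all $\psi_t$ are nonzero. We have

$$
\widetilde\psi_t-\psi_t=\sum_{s=1}^tM_t\cdots M_{s+1}(\widetilde M_s-M_s)\widetilde\psi_{s-1}.
$$

Thus $e_t=\|\widetilde\psi_t-\psi_t\|/\|\psi_t\|$ satisfies $e_t\le\Gamma\delta\sum_{s\le t}(1+e_{s-1})$, with $e_0=0$. Induction gives $1+e_t\le(1+\Gamma\delta)^t$. $\square$

### 2. Sampling unflagged rare trajectories

**Theorem S4 (Result 4).** *Let the source be $\kappa$-regular. Let $\gamma>0$ and $\alpha,\epsilon\in(0,1)$, and suppose $\Delta\ge e^{\gamma L}P_{\min}$, where $P_{\min}=\min_xP(x)$. Put*

$$
B=1+(1+\ln|\mathcal X|)/\gamma.
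$$

*With $\mathrm{poly}(L,\kappa^B,1/\alpha,1/\epsilon)$ queries, one can prepare to trace distance $\epsilon$ a pure state with two properties. Its trajectory law is within $\zeta$ of $P_{\mathcal R}$, and its squared overlap with $\Pi_{\mathcal R}|\Psi\rangle/\sqrt{p_{\rm rare}}$ is at least $1/(1+\zeta)$. The number of other gates is polynomial in the same parameters and the number of qubits.*

If there is no junk and the memory can be uncomputed, as in the finite Markov order construction of Ref. [1], the target is their state $|P_{\mathcal R}\rangle$.

*Proof.*

*Step 1: Estimating likelihoods.* For a given prefix $h$, the steps $K_{1,h_1},K_{2,h_2},\dots$ form a process of probability $P(h)$. By Definition S2, it satisfies Lemma S4 with $\Gamma=\kappa$. Apply Theorem S1 with $\delta$ a small multiple of $\xi/(\kappa L)$. Lemma S4 excludes "Impossible" and controls the change in probability. We obtain $P(h)$ to relative error $\xi$, with failure probability $\xi$, in $\mathrm{poly}(L,\kappa,1/\xi)$ queries.

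These estimates can be used coherently. Run the estimator with deferred measurements, controlled on the record. Rotate an ancilla so that its $|0\rangle$ amplitude is a chosen function of the estimates, clipped to $[0,1]$. Then undo the estimator. The block in which all workspace is zero is diagonal in the record, and its entries are the expectations of that function.

*Step 2: Tilting.* For $b\in[0,B]$, let $Q_b(x)\propto P(x)^{1-b}$. Consider the process $M_t=W_tV_t$, where $W_t$ is diagonal in the record with entries

$$
\bigl(\kappa P(x_t\mid x_1\cdots x_{t-1})\bigr)^{-b/2}\in[\kappa^{-b/2},1].
$$

Its final vector is proportional to $\sum_xP(x)^{-b/2}|x\rangle K(x)|0\rangle$, whose trajectory law is $Q_b$.

For $1\le s<t$ and a prefix $h$ of length $s$, put

$$
Z(h)=\kappa^{-b(t-s)}\sum_{|y|=t-s}P(y\mid h)^{1-b}.
$$

Different records are orthogonal, so Definition S2 gives

$$
\|M_t\cdots M_{s+1}\|^2\le\kappa\max_hZ(h),\qquad \|\psi_t\|^2\ge\|\psi_s\|^2\min_hZ(h).
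$$

By (E.1), $\max Z/\min Z\le\kappa^{|1-b|}$. Also $\|\psi_s\|^2\ge\kappa^{-b}\|\psi_{s-1}\|^2$. Hence Lemma S4 holds with $\Gamma^2=\kappa^{3B}$.

Step 1 encodes each $W_t$ to error $\mathcal O(B\xi)$. Apply Theorem S1 to this implemented process. The process it returns is $(\delta+\mathcal O(B\xi))$-close to the ideal one. By Lemma S4, we obtain the ideal tilted state to any error $\epsilon'$ in $\mathrm{poly}(L,\kappa^B,1/\epsilon')$ queries.

*Step 3: Filtering.* Let $\omega$ equal $1$ on $[0,\Delta]$, fall linearly to $0$ at $(1+\alpha)\Delta$, and vanish afterwards. Apply the diagonal filter

$$
f_b(x)=\omega(P(x))\,\bigl(P(x)/(2\Delta)\bigr)^{b/2}\in[0,1].
$$

It is $\mathcal O(B+1/\alpha)$-Lipschitz in $\ln P(x)$, so Step 1 encodes it to error $\epsilon'$ at polynomial cost. For every $b$, the ideal state after a successful filter is proportional to

$$
|\Psi_\omega\rangle=\sum_x\omega(P(x))\,|x\rangle K(x)|0\rangle .
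$$

We have $\Pi_{\mathcal R}\Psi_\omega=\Pi_{\mathcal R}\Psi$ and $\|\Psi_\omega\|^2\le(1+\zeta)p_{\rm rare}$. These imply both properties in the theorem.

*Step 4: Some tilt passes the filter often.* Take an equally spaced grid on $[0,B]$, including its endpoints, with spacing at most $1/(2L\ln\kappa)$ and $\mathcal O(BL\ln\kappa)$ points. We claim that some grid point has

$$
\mathbb E_{Q_b}f_b^2\ge\frac{\kappa^{-5B}}{8L}. \tag{E.2}
$$

First,

$$
Q_B(\mathcal R^c)\le|\mathcal X|^L(P_{\min}/\Delta)^{B-1}\le e^{-L}.
$$

So there is a first grid point $b$ with $Q_b(\mathcal R)\ge1/4$. If $b=0$, then (E.2) is immediate. Otherwise, since $\kappa^{-L}\le P(x)\le1$, one grid step increases any probability by a factor of at most $e^{1/2}$. Hence $Q_b(\mathcal R)<1/2$.

Draw $x$ and $x'$ independently from $Q_b$. With probability at least $1/8$, we have $x\notin\mathcal R$ and $x'\in\mathcal R$. Join them by the words

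$$
z^{(t)}=x'_1\cdots x'_t\,x_{t+1}\cdots x_L\qquad(0\le t\le L).
$$

Consecutive words differ in at most one symbol. By Definition S2 and (E.1), their probabilities under $P$ differ by a factor of at most $\kappa^2$. On this event, the first rare word of the sequence lies in

$$
\mathcal S=\{z:\Delta/\kappa^2<P(z)\le\Delta\}.
$$

For a complete continuation $y$, the conditional law $Q_b(y\mid h)$ is proportional to $P(y\mid h)^{1-b}$. By (E.1), it varies with $h$ by a factor of at most $\kappa^{2|1-b|}$. So the law of each $z^{(t)}$ is pointwise at most $\kappa^{2B}Q_b$. A union bound over $t\ge1$ gives

$$
1/8\le L\kappa^{2B}Q_b(\mathcal S).
$$

On $\mathcal S$ we have $f_b^2\ge(2\kappa^2)^{-B}\ge\kappa^{-3B}$. This proves (E.2).

*Step 5: The sampler.* Choose a uniformly random grid point, prepare the tilted state and apply the filter. By (E.2), an ideal attempt succeeds with probability at least a known $A=1/\mathrm{poly}(L,\kappa^B)$. Choose $\epsilon'$ a small multiple of $\epsilon A$. The actual state conditioned on success is then within $\epsilon/2$ of the normalized $\Psi_\omega$. Within $\mathcal O(A^{-1}\log(2/\epsilon))$ independent attempts, one succeeds except with probability $\epsilon/2$. $\square$

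### 3. Lower bound for whole-trajectory samplers

**Theorem S5 (Result 5).** *For every odd $L\ge3$, there are two $4$-regular binary sources and a common threshold satisfying Theorem S4 with $\gamma=1/2$ and $\zeta=0$. An algorithm that samples $P_{\mathcal R}$ to error $1/8$ for both, given only an arbitrary preparation unitary for $|P\rangle=\sum_x\sqrt{P(x)}|x\rangle$ and its inverse, makes at least $\frac14(4/3)^{(L-1)/4}$ calls.*

*Proof.* Put $\ell=L-1$. For $j\in\{0,1\}$, source $P_j$ first emits $\ell$ independent bits, each equal to $1$ with probability $1/4$. If at least $\ell/2$ of them equal $1$, the last bit equals $j$ with probability $3/4$. Otherwise the last bit is fair. With the past stored in memory, both sources are $4$-regular.

Set $\Delta=(3/4)^{\ell+1}3^{-\ell/2}$. The rare words are exactly those with at least $\ell/2$ ones among the first $\ell$ bits. All other words have probability at least $2\Delta$, so $\zeta=0$. Also $\Delta/P_{\min}=3^{\ell/2+1}\ge e^{L/2}$.

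The two conditional laws have total variation distance $1/2$. The sources differ only on rare words, and the Chernoff bound gives

$$
\bigl\||P_0\rangle-|P_1\rangle\bigr\|^2\le p_{\rm rare}\le(3/4)^{\ell/2}.
$$

Choose preparation unitaries related by the planar rotation between these two states. They differ by at most $(3/4)^{\ell/4}$ in norm. The algorithm's two output laws must differ by at least $1/4$, so the hybrid argument [14] gives the bound. $\square$

## Appendix F: Related works

The threshold problem and the error parameter $\zeta$ come from Guo et al. [1]. References [2, 3] use the sequential structure of a model to build its sampler, and then amplify complete trajectories. Tilting by a power of $P$ is standard, and Ref. [15] implements it for explicitly known unifilar models. Theorem S4 needs no description of the model. Classical splitting and cloning methods [5, 6] can also have polynomial cost, but they copy the simulator's state, and their guarantees depend on variance conditions.

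The closest quantum algorithms are solvers for linear dynamics. The encoding of a trajectory as the solution of a linear system follows Berry [9]. Time marching [10] applies the steps in order, at a cost proportional to $\prod_t\|M_t\|/\|\psi_L\|$. An et al. [16] prove exponential lower bounds for such solvers using nearby inputs with distant outputs. Theorem S2(3) is an argument of the same kind, and Theorem S1 supplies a converse for perturbations of the steps.

Moving a state through a sequence of gapped subspaces is the idea of adiabatic state generation [17]. Schwarz et al. [18] use it to grow tensor network states one site at a time, at a cost governed by the gaps of the parent Hamiltonians. Here the slack variables create the gap, and inequality (C.3) controls the resulting degeneracy. The doubling rule resembles Wang–Landau sampling [11] and Chubanov's coordinate rescaling [19]. To our knowledge, inequality (C.3), the assembly of calibrated histories into a nearby process, and the resulting backward-stability theorem are new.
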